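# On the Orders of the Independence Relationships That Determine a Simple Belief Network

Claude

*Autonomous unpublished manuscript*

A simple graph is a directed acyclic graph with at most one directed path between any two nodes. Belief networks of this kind on $n$ variables can be recovered from independence tests of orders $0$ and $n-2$, and also from tests of orders $0$ and $1$. We ask which sets of orders are enough. The answer is that a set suffices if, and only if, it has at least two elements and its least element is at most $(n-2)/2$. Moreover, any single order between $1$ and $(n-2)/2$ determines every simple graph outside one explicit family, whose ambiguities we list. The proofs yield a recovery algorithm. When simplicity is not known in advance, the sufficient sets are exactly those containing $0$ and $n-2$.

## I. INTRODUCTION

A belief network describes the independence relationships among $n$ variables by a directed acyclic graph (dag), and one way to learn the graph is to test these relationships [1, 2]. The *order* of a test is the size of its conditioning set. For unrestricted dags no order can be spared. Indeed, removing from a complete dag the arc between its $(q+1)$th and $(q+2)$th nodes creates exactly one independence statement between two variables, and that statement has order $q$.

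Simple graphs behave differently. Geiger, Paz, and Pearl [3] recover them from tests of orders $0$ and $n-2$. De Campos and Huete [4] recover them from tests of orders $0$ and $1$, extending their earlier result for polytrees [5]. The two algorithms rest on different properties, yet each uses exactly two orders, and each relies heavily on marginal independence. This suggests a question that we have not seen asked: **which sets of orders determine a simple graph?**

We show that neither marginal tests nor extreme orders are essential. Any two orders will do, provided that one lies in the lower half of the range $0,\dots,n-2$. No other set will do, except those containing such a pair. We also find exactly when one positive order in the lower half is enough. For example, first-order tests alone determine every simple graph, unless it has exactly two roots and these have the same children.

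Later work on restricted tests has treated order zero [6], and all the orders up to a given bound [7, 8], describing the dags that remain indistinguishable. Conditioning on a fixed number of variables has been studied for undirected graphs [9, 10], where a separator remains a separator when it is enlarged. In a dag, a conditioning set of prescribed size may be forced to open a head-to-head connection. Two parents can then look adjacent, and we shall see that telling them from an arc may require counting descendants.

Our main tool adapts the $k$-closure graph of Kocaoglu [8]. The two-headed links below, and the open walks that represent them, are his idea. We add two-tailed links, analogous to the edges that represent selection in ancestral graphs [11], and we show how to recognize and remove both kinds.

Section II fixes the notation, and Section III states the main results. Section IV studies what two given orders reveal, and Section V presents the algorithm. Section VI drops the assumption of simplicity, and Section VII concludes. The proofs are collected in the Appendix.

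## II. PRELIMINARIES

All dags have the same node set $U$, with $|U|=n\ge 3$. We write $Pa(v)$ for the parents of $v$. The sets $An(v)$ and $De(v)$ of ancestors and descendants include $v$ itself. A *root* has no parents, and a set is *ancestral* if it contains the parents of all its nodes.

For distinct $x,y\notin Z$, the statement $I(x|Z|y)$ means that $Z$ d-separates $x$ and $y$. We then call $Z$ a *separator* of $x$ and $y$. As in Ref. 4, tests are answered according to d-separation in a hidden dag. Two dags are *isomorphic* (Markov equivalent) if they satisfy the same statements.

We use three standard facts.

* **Moral criterion** [12]. The moral graph of a dag is obtained by joining every two nodes with a common child and dropping directions. $I(x|Z|y)$ holds if, and only if, $Z$ separates $x$ from $y$ in the moral graph of the subgraph induced by $An(Z\cup\{x,y\})$.
* **Walk criterion** [13]. A walk, which may repeat nodes, is *open* for $Z$ if every inner head-to-head occurrence of a node is in $Z$ and every other inner occurrence is outside $Z$. $I(x|Z|y)$ fails if, and only if, an open walk joins $x$ and $y$.
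* **Isomorphism criterion** [14]. Two dags are isomorphic if, and only if, they have the same skeleton and the same connections $u\to v\leftarrow w$ with $u,w$ nonadjacent.

A dag is *simple* if no two parents of a node have a common ancestor. Equivalently, there is at most one directed path between any two nodes. Thus the skeleton has no triangles, and no two children of a node have a common descendant. Furthermore, $I(x|v|y)$ holds whenever $v$ is an inner node of a directed path from $x$ to $y$ [4, Proposition 5].

We denote by $B(R)$ the simple graph with an arc from every node of $R\subset U$ to every node of $U\setminus R$, and no other arcs.

## III. SETS OF ORDERS: DEFINITIONS AND MAIN RESULTS

**DEFINITION 1.** *Let $S\subseteq\{0,\dots,n-2\}$. Two dags* agree on $S$ *if they satisfy the same statements $I(x|Z|y)$ with $|Z|\in S$. The set $S$* identifies *a class of dags if any two members that agree on $S$ are isomorphic.*

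**THEOREM 1.** *A set $S$ identifies the simple graphs if, and only if, $|S|\ge 2$ and $\min S\le (n-2)/2$.*

The cases $\{0,n-2\}$ and $\{0,1\}$ are those of Refs. 3 and 4. To explain why a second order is needed, we introduce the graphs responsible for it.

**DEFINITION 2 (Singular graph).** *Let $q\ge1$. A simple graph is* $q$-singular *if it has exactly $q+1$ roots, all the roots have the same children, and there are at least two such children. The roots and their children form the* core.

By simplicity, every node outside the core has exactly one parent. So a singular graph is a complete bipartite graph with directed trees hanging from its lower side.

**THEOREM 2.** *Let $1\le q\le (n-2)/2$, and let $G$ be simple.*

1. *If $G$ is not $q$-singular, every simple graph that agrees with $G$ on $\{q\}$ is isomorphic to $G$.*
2. *If $G$ is $q$-singular, let $C$ be its core, and let $t$ be the number of childless nodes in $C$. The simple graphs that agree with $G$ on $\{q\}$ are obtained as follows. Choose $q+1$ nodes of $C$ with no neighbors outside $C$, make them the parents of the other nodes of $C$, and keep the hanging trees. These $\binom{q+1+t}{t}$ graphs are pairwise nonisomorphic.*

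**COROLLARY 1.** *A nonempty set $S$ identifies the singly connected graphs if, and only if, $\max S\ge1$ and $\min S\le(n-2)/2$.*

Thus, for $n\ge4$, polytrees need one order, simple graphs need two, and general dags need all $n-1$.

## IV. INDEPENDENCE RELATIONSHIPS OF TWO GIVEN ORDERS

Let $D(x,y)$ be the set of descendants of the common children of $x$ and $y$. If $x$ and $y$ are nonadjacent, let $s(x,y)$ be the least size of a separator.

**PROPOSITION 1.** *In any dag, two nonadjacent nodes $x,y$ have a separator of size $q$ if, and only if, $s(x,y)\le q\le n-2-|D(x,y)|$.*

In this section and the next, $G$ is simple and $j\le k$ are orders, possibly equal, such that
$$k\ge1,\qquad n\ge 2j+2 .$$
Put $\theta=n-j-1$. Since $\theta\ge n/2$, we have:

$(*)$ Two sets of at least $\theta$ nodes that omit a common node must intersect.

**DEFINITION 3.** *Two nodes are* linked *if they have no separator of size $j$ or $k$. The links form an undirected graph $L$.*

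The following result extends Proposition 6 of Ref. 4, where $j=0$ and the second case cannot occur.

**PROPOSITION 2.** *The nodes $x,y$ are linked if, and only if, one of these mutually exclusive cases holds:*

1. *They are joined by an arc.*
2. *$|D(x,y)|\ge\theta$. We call this a* marriage link.
3. *They are nonadjacent and $s(x,y)>k$. We call this a* cycle link.

*The ends of a cycle link have a common ancestor, neither is an ancestor of the other, and each has more than $k$ parents.*

In particular, $u$ and $w$ are not linked when $u\to v\to w$. An arc has a tail at one end and a head at the other. We give two tails to a marriage link and two heads to a cycle link.

For each unlinked pair, fix a separator $Sep(u,w)$ of size $j$ or $k$. A *triple* $(u,v,w)$ consists of distinct nodes such that $v$ is linked to $u$ and $w$, while $u$ and $w$ are not linked. It is *converging* if $v\notin Sep(u,w)$.

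**PROPOSITION 3.** *A triple $(u,v,w)$ is converging if, and only if, both of its links have a head at $v$.*

Let $K$ be the graph formed by the arcs and the marriage links. Call a node $c$ *large* if $|De(c)|\ge\theta$.

**PROPOSITION 4.**

*(a) Let $\{a,b\}$ be a marriage link. At most $j+1$ nodes lie outside $D(a,b)$. If $Q$ contains $a$ and $b$, and no two nodes of $Q$ have a common ancestor, then $Q\subseteq U\setminus D(a,b)$.*

*(b) If $\{a,b\}$ and $\{a,b'\}$ are marriage links, then $a,b,b'$ have a common child.*

*(c) If $c$ is a large child of $a$, the nodes joined to $a$ by marriage links are exactly the other parents of $c$.*

*(d) If $a\to c$ and $b$ is a neighbor of both $a$ and $c$ in $K$, then $b\to c$ and $\{a,b\}$ is a marriage link.*

The singular graphs enter through the next result.

**PROPOSITION 5.** *If $x$ is an end of a cycle link, then either $x$ has two unlinked parents, or $j=k$ and $G$ is $k$-singular.*

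For a singular graph $G$, let $G^\circ$ be its skeleton with the core completed to a clique.

**PROPOSITION 6.** *Let $j=k=q$.*

*(a) If $G$ is $q$-singular and $|Z|=q$, then $I(x|Z|y)$ holds if, and only if, $Z$ separates $x$ from $y$ in $G^\circ$. Consequently $L=G^\circ$, and no triple is converging.*

*(b) If no triple is converging and $L$ has a clique of $q+3$ nodes, then $G$ is $q$-singular.*

## V. THE LEARNING ALGORITHM

The algorithm removes from $L$ first the cycle links and then the marriage links.

Call $v$ *marked* if it is the middle node of a converging triple, and let $E(v)$ be the set of end nodes of such triples. For marked $v$, define
$$Head(v)=\{w \text{ linked to } v:\ \text{there is no } u\in E(v) \text{ such that } (u,v,w) \text{ is a nonconverging triple}\}.$$
For unmarked $v$, put $Head(v)=\varnothing$.

**PROPOSITION 7.** *Suppose that $j<k$ or that $G$ is not $k$-singular. If $v$ is marked, $Head(v)$ is the set of nodes whose link with $v$ has a head at $v$. Moreover, $\{x,y\}$ is a cycle link if, and only if, $x\in Head(y)$ and $y\in Head(x)$.*

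This gives $K$, together with the parents of the marked nodes. An unmarked node forms a clique with its parents, so we must decide which member of a clique is the child.

**DEFINITION 4.** *Let $C$ be a clique of $K$ with at least three nodes. A node $b\in C$ is a* candidate *for $C$ if, for every $a\in C\setminus\{b\}$, the common neighbors of $a$ and $b$ in $K$ are exactly the nodes of $C\setminus\{a,b\}$.*

**PROPOSITION 8.**

*(a) If $c$ has at least two parents and they are pairwise linked, then $c$ is a candidate for $\{c\}\cup Pa(c)$.*

*(b) If $C$ has a candidate, then it has a candidate $c$ with $C\setminus\{c\}\subseteq Pa(c)$. If it also has another candidate, then $c$ is large and $C=\{c\}\cup Pa(c)$.*

A *route* is a walk in $K$ in which every three consecutive nodes form a nonconverging triple. Let $Reach(a,b)$ be the set of last nodes of the routes that begin with $a,b$. This set includes $b$.

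**PROPOSITION 9.** *Let $c$ be large with at least two parents, and let $a,b$ be distinct nodes of $\{c\}\cup Pa(c)$. Then $|Reach(a,b)|\ge\theta$ if, and only if, $b=c$.*

**Recovery Algorithm**

1. Search for a separator of size $j$ or $k$ for each pair of nodes. Build $L$ and classify its triples.
2. If $j=k$, no triple is converging, and the nodes lying on triangles of $L$ form a clique $C$ of at least $k+3$ nodes, output the graphs described in Theorem 2(2) and stop.
3. Delete every link $\{x,y\}$ with $x\in Head(y)$ and $y\in Head(x)$, obtaining $K$.
4. For each marked $v$, label every edge of $K$ whose two ends belong to $Head(v)$ and are neighbors of $v$ in $K$.
5. For each clique $C$ that has a candidate:
   (a) If the candidate is unique, select it. Otherwise select the candidate $b$ with $|Reach(a,b)|\ge\theta$, where $a$ is any other node of $C$.
   (b) Label the edges of $C$ that do not contain the selected node.
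6. Delete the labeled edges. Direct a remaining path $u-v-w$ as $u\to v\leftarrow w$ if $\{u,w\}$ was labeled or $(u,v,w)$ is a converging triple.
7. Direct the other edges so as to create no directed cycle and no further head-to-head connection [15].

**PROPOSITION 10.** *The algorithm stops at step 2 if, and only if, $j=k$ and $G$ is $k$-singular. In every other case it outputs a dag isomorphic to $G$.*

As an example, take $j=k=2$ and the six-node graph with arcs from $a$ and $b$ to each of $u,x,y$, and from $e$ to $x$ and $y$. Besides the arcs, $L$ contains the marriage link $\{a,b\}$ and the cycle link $\{x,y\}$. The separator $\{b,u\}$ of $a$ and $e$ marks $x$ and $y$. Step 3 deletes $\{x,y\}$, and step 4 labels $\{a,b\}$. If we add the arc $e\to u$, the graph becomes 2-singular and has no true statement of order two at all.

We end with some comments on efficiency.

* The algorithm makes $O(n^{k+2})$ tests. For a single order $q$, it makes at most $\binom{q+2}{2}\binom{n}{q+2}$.
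* After the tests, it runs in time $O(n^4)$. Each set $Reach(a,b)$ takes time $O(n^3)$, by a search over ordered edges. At most $2n$ such sets are needed, because by $(*)$ a node has at most one large child.
* For a single order, the number of tests is optimal up to the factor $\binom{q+2}{2}$, as the next result shows.

**PROPOSITION 11.** *Let $1\le q\le(n-2)/2$. Any deterministic algorithm that recovers the simple graphs that are not $q$-singular from tests of order $q$ needs at least $\binom{n}{q+2}-1$ tests in the worst case.*

## VI. DETECTING SIMPLICITY FROM GIVEN ORDERS

So far the hidden graph was known to be simple. De Campos and Huete also consider an arbitrary hidden dag, and then add some tests of higher order. In this setting the freedom given by Theorem 1 disappears.

**THEOREM 3.** *The following conditions on $S$ are equivalent:*

1. *Every dag that agrees on $S$ with a simple graph is isomorphic to that graph.*
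2. *$S$ contains both $0$ and $n-2$.*

The sufficiency of these two orders is essentially the idea of Geiger, Paz, and Pearl [3]. Their necessity shows that, in the worst case, no method of verification can avoid conditioning on all the remaining variables.

## VII. CONCLUDING REMARKS

We have determined all the sets of orders that identify simple graphs, with or without prior knowledge of simplicity. Given that knowledge, the two published algorithms are instances of one fact: two nonisomorphic simple graphs that agree on an order in the lower half disagree on every other order.

These are results about exact answers to tests, and they do not recommend high orders in practice. Two problems remain. One is to find the least number of tests when two orders are available and may grow with $n$. The other is to describe all the ambiguities in the upper half of the range, which ends with the question of when two simple graphs have the same moral graph.

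## APPENDIX

We first prove the propositions, and then the theorems.

**Proof of Proposition 1.** No separator meets $D(x,y)$, and this set contains neither $x$ nor $y$. Hence the bounds are necessary.

Conversely, let $A=An(\{x,y\})$, which is disjoint from $D(x,y)$. By the moral criterion, a smallest separator lies in $A$, and it remains a separator as we add the other nodes of $A\setminus\{x,y\}$ one at a time. Next add, in topological order, the nodes outside $A\cup D(x,y)$. Each set obtained in this second phase has the form $W\setminus\{x,y\}$, where $W$ is ancestral and contains no common child of $x$ and $y$. So it is a separator. The last one has size $n-2-|D(x,y)|$. ■

**Proof of Proposition 2.** Let $x,y$ be nonadjacent. If they have a common child, then $s(x,y)=0$. By Proposition 1 they are linked exactly when $j>n-2-|D(x,y)|$, that is, when $|D(x,y)|\ge\theta$. If they have no common child, they are linked exactly when $s(x,y)>k$. Nodes with a common child are nonadjacent, so the cases are exclusive.

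For a cycle link we have $s(x,y)\ge2$. Thus the ends have a common ancestor, and no directed path joins them. Therefore $Pa(x)$ and $Pa(y)$ are both separators, and each has more than $k$ nodes. ■

**Proof of Proposition 3.** Let $Z=Sep(u,w)$. We construct a walk from $u$ to $v$ that is open for $Z$ and has at $v$ the mark (head or tail) of the link $\{u,v\}$. If the link is an arc, we take that arc.

Suppose that it is a marriage link. The set $Z\cup\{u,w\}$ has at least $j+2$ nodes, so it meets $D(u,v)$. If $Z$ did not meet $D(u,v)$, then $w\in D(u,v)$, and a directed path from $u$ to $w$ would avoid $Z$. This is impossible. So some common child $e$ of $u$ and $v$ has a directed path to a node $z\in Z$, with no earlier node in $Z$. The walk
$$u\to e\to\cdots\to z\leftarrow\cdots\leftarrow e\leftarrow v,$$
where possibly $z=e$, is open and has a tail at $v$.

Suppose that it is a cycle link. Let $A=An(\{u,v\})$ and $Z'=(Z\cap A)\setminus\{v\}$. Since $|Z'|\le k$, some walk from $u$ to $v$ is open for $Z'$. Each of its nodes is an ancestor of $Z'\cup\{u,v\}$, and so lies in $A$. Neither $u$ nor $v$ has a child in $A$. Hence the walk has a head at $v$. Also, an inner occurrence of $u$ or $v$ would be head-to-head and outside $Z'$, so there is none. It follows that the walk is open for $Z$ as well.

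Construct a walk from $w$ to $v$ in the same way, and join the two at $v$. The result cannot be open for $Z$. Thus $v\notin Z$ if both marks are heads, and $v\in Z$ otherwise. ■

**Proof of Proposition 4.**

(a) We have $n-\theta=j+1$. No node of $Q$ is a proper descendant of $a$, so none belongs to $D(a,b)$.

(b) Both $D(a,b)$ and $D(a,b')$ omit $a$, so they intersect by $(*)$. A common element descends from only one child of $a$. That child is therefore a child of both $b$ and $b'$.

(c) If $b$ is another parent of $c$, then $D(a,b)\supseteq De(c)$, so $\{a,b\}$ is a marriage link. Conversely, if $\{a,b\}$ is a marriage link, then $D(a,b)$ meets $De(c)$ by $(*)$. As in (b), $c$ is a child of $b$.

(d) Suppose that $a$ and $b$ are adjacent in $G$. Then $b$ and $c$ have a common ancestor, so their link in $K$ is an arc. This gives a triangle in the skeleton, which is impossible. Thus $\{a,b\}$ is a marriage link. If $\{b,c\}$ were one too, (b) would give $a$ and $c$ a common child, and again a triangle. Finally, $c\to b$ would make $a$ an ancestor of $b$. So $b\to c$. ■

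**Proof of Proposition 5.** Let $\{x,y\}$ be a cycle link and $Q=Pa(x)$, so that $|Q|\ge k+1\ge2$. Suppose that the nodes of $Q$ are pairwise linked. Since they have a common child, all these links are marriage links. By Proposition 4(a), $|Q|\le j+1$. Hence $j=k$, $|Q|=k+1$, and
$$U\setminus D(a,b)=Q\qquad\text{for all distinct } a,b\in Q .$$
So $Q$ is ancestral, it contains no arcs, and every other node is a proper descendant of a node of $Q$. Thus $Q$ is the set of roots.

Let $u$ be a child of $a\in Q$, and let $b$ be another root. Then $u$ descends from a common child $e$ of $a$ and $b$. The arc $a\to u$ is the only directed path from $a$ to $u$, so $u=e$. Therefore all the roots have the same children.

One of these children is $x$. The node $y$ is neither a root nor a descendant of $x$, so there is a second one. ■

**Proof of Proposition 6.**

(a) The set $Z\cup\{x,y\}$ has $q+2$ nodes, so it contains a nonroot. Its set of ancestors $A$ therefore contains all the roots and at least one of their children. The moral graph of $A$ is the subgraph of $G^\circ$ induced by $A$, without the edges between two children of the roots. These missing edges do not affect separation, because each can be replaced by a detour through a root outside $Z$.

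The nodes outside $A$ do not affect separation either. A shortest path from $x$ to $y$ in $G^\circ$ that avoids $Z$ contains only ancestors of $x$ or $y$. The first assertion now follows from the moral criterion.

Two nonadjacent nodes of $G^\circ$ are separated by a single node, and hence by a set of size $q$. So $L=G^\circ$. Every separator in $G^\circ$ contains the common neighbors of the pair, so no triple is converging.

(b) Two unlinked parents of a node would form a converging triple with it. So, if there is a cycle link, Proposition 5 gives the result. Otherwise $L=K$, and we obtain a contradiction as follows. By Proposition 4(d), a clique of $K$ containing an arc consists of one node and some of its parents. Thus any clique, after removing at most one node, has only marriage links. By Proposition 4(a), it has at most $q+2$ nodes. ■

**Proof of Proposition 7.** Let $v$ be marked. By Proposition 3, the links from the nodes of $E(v)$ have heads at $v$. So every $w$ whose link has a head at $v$ belongs to $Head(v)$.

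For the converse, we first observe that $E(v)$ contains a parent $u$ of $v$. This is clear if $v$ has no cycle link. If it has one, Proposition 5 supplies two unlinked parents, and both are in $E(v)$.

Let the link $\{v,w\}$ have a tail at $v$. We claim that $u$ and $w$ are unlinked. This is known if $v\to w$. If $\{v,w\}$ is a marriage link, then $u$ and $w$ have no common ancestor, so a link between them could only be a marriage link. Proposition 4(b), applied at $w$, would then give $u$ and $v$ a common child, which is impossible. Hence $(u,v,w)$ is a triple. It is nonconverging by Proposition 3, so $w\notin Head(v)$.

Finally, the cycle links are the links with two heads, and their ends are marked by Proposition 5. ■

**Proof of Proposition 8.**

(a) The links between the parents are marriage links, so the set is a clique of $K$. By Proposition 4(d), the common neighbors of $c$ and a parent $a$ are exactly the other parents.

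(b) Let $b$ be a candidate and take $a\in C\setminus\{b\}$. Either $\{a,b\}$ is an arc, or $a$ and $b$ have a common child, which must lie in $C$. In both cases $C$ contains an arc. Let $c$ be its head. By Proposition 4(d), $C\setminus\{c\}\subseteq Pa(c)$.

It remains to treat a candidate $b\ne c$. Take $a\in C\setminus\{b,c\}$. Then $\{a,b\}$ is a marriage link. Every common child of $a$ and $b$ lies in $C$, and so equals $c$. Thus $De(c)=D(a,b)$, and $c$ is large.

By Proposition 4(c), the parents of $c$ are pairwise linked. Each parent other than $b$ is a common neighbor of $b$ and $c$, and so lies in $C$. Hence $C=\{c\}\cup Pa(c)$, and $c$ is a candidate by (a). ■

**Proof of Proposition 9.** Every directed path is a route. So $Reach(a,c)\supseteq De(c)$, which settles the case $b=c$.

Now let $b$ be a parent of $c$. For $u\in An(b)$, let $u^+$ be the successor of $u$ on the unique directed path from $u$ to $c$. This path passes through $b$, and $u^+$ is large. By Proposition 4(c), the set $F(u)=\{u^+\}\cup Pa(u^+)$ is a clique of $K$, and it contains every node joined to $u$ by a marriage link.

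We show by induction that each step of a route beginning with $a,b$ is of one of two kinds:

1. It arrives at a node $u\in An(b)$ from a node of $F(u)$.
2. It follows an arc into a node $w$ that descends from $An(b)$ and satisfies $De(w)\cap De(c)=\varnothing$.

The first step is of kind 1.

After a step of kind 1, the next node is outside $F(u)$, since it is neither equal nor linked to the previous node. So it is a parent $p$ of $u$, or a child $w\ne u^+$ of $u$. In the first case $p^+=u$, and the new step is of kind 1. In the second case $De(w)$ is disjoint from $De(u^+)\supseteq De(c)$, and the new step is of kind 2.

After a step of kind 2, the node $w$ has no marriage link $\{w,w'\}$. Otherwise $D(w,w')$ and $De(c)$ would be disjoint sets omitting $w$, contrary to $(*)$. The next triple is nonconverging, so the route leaves $w$ along an outgoing arc. This step is again of kind 2.

Consequently $Reach(a,b)$ avoids $De(c)$ and contains only descendants of $An(b)$. The latter property excludes every parent of $c$ other than $b$, and there is at least one. Thus $|Reach(a,b)|\le n-\theta-1=j<\theta$. ■

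**Proof of Proposition 10.** The first assertion follows from Proposition 6. Suppose that the algorithm passes step 2. By Proposition 7, step 3 produces $K$, and step 4 labels only edges between two parents of a node. By Propositions 8 and 9, the same is true of step 5. So every labeled edge is a marriage link.

Conversely, let $\{a,b\}$ be a marriage link with common child $c$. If $c$ is marked, the link is labeled in step 4. Otherwise the parents of $c$ are pairwise linked. Then $c$ is a candidate for $\{c\}\cup Pa(c)$, it is the selected one, and the link is labeled in step 5. Hence step 6 obtains the skeleton of $G$.

Consider a path $u-v-w$ in the skeleton, whose ends are necessarily nonadjacent. It is head-to-head exactly when $u$ and $w$ have no common ancestor. So it is head-to-head if $\{u,w\}$ is a marriage link, and it is not if $\{u,w\}$ is a cycle link. If $u$ and $w$ are unlinked, Proposition 3 decides the case. Thus step 6 finds exactly the head-to-head connections of $G$. Step 7 is feasible because $G$ itself is a solution, and the isomorphism criterion completes the proof. ■

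**Proof of Proposition 11.** Consider the graphs $B(R)$ with $|R|=q+2$. They are pairwise nonisomorphic, and none is $q$-singular. In $B(R)$, a statement $I(x|Z|y)$ of order $q$ holds exactly when $Z\cup\{x,y\}=R$. If every test is answered negatively, each test excludes only one set $R$. The algorithm cannot stop while two sets remain. ■

**Proof of Theorem 1.** *Sufficient condition.* Take $j=\min S$ and $k=\max S$. Two simple graphs that agree on $S$ give the same run of the algorithm. By Proposition 10, both are isomorphic to its output.

*Necessary condition.* First we exclude $S=\{q\}$, and with it the empty set. If $|R|=q+1$, then $B(R)$ has no true statement of order $q$. Indeed, two nonroots have a common parent outside any set of size $q$. For two roots, every conditioning set of size $q$ contains a common child. All other pairs are adjacent. Different sets $R$ give nonisomorphic graphs: their marginal independences differ when $q\ge1$, and their skeletons differ when $q=0$.

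Now let $j=\min S>(n-2)/2$, so that $n\le 2j+1$. Choose three nodes $a,b,c$, and split the other $n-3$ nodes into sets $X$ and $Y$, each of size at most $j-1$. In both graphs below, the nodes of $X$ are childless children of $b$, and those of $Y$ are childless children of $c$. The remaining arcs are
$$G:\ a\to c\leftarrow b,\qquad\qquad H:\ a\to b\leftarrow c .$$
The skeletons differ, so $G$ and $H$ are not isomorphic.

In $G$, at most $j+1$ nodes are not descendants of $c$. So, when $|Z|\ge j$, the set $Z\cup\{x,y\}$ has $a$, $b$, and $c$ among its ancestors. By the moral criterion, $I(x|Z|y)$ then holds exactly when $Z$ separates $x$ from $y$ in the triangle $abc$ with its pendant edges. By symmetry, the same is true in $H$. Hence the two graphs agree on $S$. ■

**Proof of Theorem 2.** Take $j=k=q$. Two simple graphs that agree on $\{q\}$ give the same run of the algorithm. If $G$ is not $q$-singular, part 1 follows from Proposition 10.

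Let $G$ be $q$-singular, and let the simple graph $H$ agree with it on $\{q\}$. By Proposition 6, $H$ is $q$-singular and $H^\circ=G^\circ$. The core is the set of nodes lying on triangles of this graph, so $H$ has the same core and the same hanging trees as $G$. Its roots have no neighbors outside the core, so $H$ is one of the listed graphs.

Conversely, each listed graph $H$ is $q$-singular with $H^\circ=G^\circ$, and so agrees with $G$ by Proposition 6(a). There are $q+1+t$ core nodes without outside neighbors. Different choices of roots give nonisomorphic graphs, because the marginally independent pairs are exactly the pairs of roots. ■

**Proof of Corollary 1.** A singular graph contains a cycle of length four, so Theorems 1 and 2 give sufficiency. The counterexamples in the proof of Theorem 1 for $S=\{0\}$ and for $\min S>(n-2)/2$ are singly connected. ■

**Proof of Theorem 3.** *Sufficient condition.* Let $G$ be simple, and let the dag $H$ agree with it on $\{0,n-2\}$. Then they have the same marginally dependent pairs and the same moral graph. Two nodes are adjacent in $G$ exactly when they are marginally dependent and adjacent in the moral graph. So every edge of the skeleton of $H$ belongs to that of $G$.

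If an edge $\{x,y\}$ of $G$ were missing from $H$, then $x$ and $y$ would have a common child in $H$. This would give a triangle in $G$. Hence the skeletons coincide.

If $u\to v\leftarrow w$ in $G$, then $u$ and $w$ are marginally independent, which forces the same connection in $H$. If $u\to v\leftarrow w$ in $H$, then $u$ and $w$ are nonadjacent in the skeleton but adjacent in the moral graph. They therefore have a common child in $G$ and are marginally independent, which forces the same connection in $G$.

*Necessary condition.* Add the arc $a\to b$ to $B(\{a,b\})$. The only statement lost is $I(a|\varnothing|b)$, so $S$ must contain $0$. Add the arc $x\to y$ to $B(U\setminus\{x,y\})$. The only statement lost is $I(x|U\setminus\{x,y\}|y)$, so $S$ must contain $n-2$. ■
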